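# A smoothness threshold for finiteness of Hölder inverse maps

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – High order inverse mapping theorems yield a set-valued inverse which is Hölder continuous with exponent $1/k$. We count its values for a $C^r$ map of $\mathbf R^n$ into itself, $n\ge2$. If $r\ge2$ and $r>(1-1/n)k$, their number is locally bounded. It is at most $k^{n-1}$ when $r=k\ge 2$ is an integer. For all integers $k\ge n$ and $1\le r<(1-1/n)k$, we construct a $C^r$ map which has such an inverse near the origin and vanishes on a line. For open maps whose inverse is required to be Hölder at one point only, such examples exist for all real $k\geq 1$ and $0<r<(1-1/n)k$. The case $r=(1-1/n)k$ is left open.

*Key words:* High order inverse, Hölder metric regularity, open mapping principle, discrete map, Peano curve.

RÉSUMÉ. – On étudie la régularité qu'il faut imposer à une application pour que son inverse höldérienne n'ait localement qu'un nombre fini de valeurs.

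*Classification A.M.S.:* 26 B 10, 49 J 53, 54 C 10.

## 1. INTRODUCTION

Let $f$ be a continuous map from an open subset of $\mathbf R^n$ to $\mathbf R^n$, where $n\ge2$. Fix $y_0=f(x_0)$ and a real number $k\ge1$. We compare three properties:

1. $f$ is *regular of order $k$* at $x_0$: for some $L>0$ and all $(x,y)$ near $(x_0,y_0)$,
$$\operatorname{dist}(x,f^{-1}(y))\le L|f(x)-y|^{1/k};\tag{1}$$
2. $f$ is *weakly regular of order $k$* at $x_0$: it is open on a neighborhood of $x_0$, and (1) holds for those $(x,y)$ near $(x_0,y_0)$ with $f(x)=y_0$ or $y=y_0$;
3. $f$ has *finite multiplicity* at $x_0$:
$$M(f,x_0):=\inf_U\ \sup_y\ \operatorname{card}(f^{-1}(y)\cap U)<\infty,$$
where $U$ ranges over the neighborhoods of $x_0$.

The first property implies the second.

The classical inverse function theorem gives both an estimate and uniqueness: (1) holds with $k=1$, and $M(f,x_0)=1$. Frankowska [4] extended the estimate to all orders. She showed that (1) is equivalent to a uniform open mapping principle (Theorem 2.1 there; see also [2]). She derived it from a condition on the variation of order $k$ (Corollary 7.3) and, for $C^k$ maps, from a condition on Taylor expansions (Theorem 8.1). The theory was developed further in [5]. Uniqueness is left aside in [4], as a remark in its Section 13 points out. The complex map $z^k$ shows that finite multiplicity is the most one can expect at higher orders. We ask when this conclusion can be added.

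Finiteness is known under hypotheses of other kinds. Open polynomial maps, and open continuous semialgebraic maps, of $\mathbf R^n$ into itself have finite fibres ([6], [9]); analytic open maps are studied in [7]. Church [3] proved that a $C^n$ open map between $n$-manifolds is discrete if its domain is compact, or if its fibres are assumed to be zero-dimensional. Lipschitz quotient maps of the plane have finite fibres [1].

The closest work is that of Johnson, Lindenstrauss, Preiss and Schechtman [8]. They obtained finite fibres for globally uniformly open maps of the plane with modulus of continuity $o(\sqrt h)$. They also constructed a rougher planar map which collapses an interval, although its moduli of continuity and of openness are both of power type.

Our hypotheses are local and our examples can have many derivatives. The answer turns out to depend on the ratio of the smoothness $r$ to the order $k$:

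1. If $r\ge2$ and $r>(1-1/n)k$, weak regularity of a $C^r$ map implies finite multiplicity.
2. If $k\ge2$ is an integer and $f\in C^k$, this multiplicity is at most $k^{n-1}$. For $r<k$ no bound in terms of $n,k,r$ exists.
3. If $r<(1-1/n)k$, a weakly regular $C^r$ map can vanish on a line. If moreover $r$ and $k\ge n$ are integers, a regular one can do so.

For instance, for an integer $r\ge2$, regularity of order $2r-1$ forces a planar $C^r$ map to have finite multiplicity, while regularity of order $2r+1$ does not. The cases which we do not decide are listed after Corollary 4.2.

Sections 2 and 3 contain the positive results. The examples are constructed in Section 4 from two auxiliary objects, which are built in Sections 5 and 6.

For real $r>0$, $C^r$ consists of the $C^{\lfloor r\rfloor}$ maps whose derivatives of order $\lfloor r\rfloor$ are locally Hölder with exponent $r-\lfloor r\rfloor$. We denote by $B_t$ the closed ball of center $0$ and radius $t$. The notation $A\lesssim A'$ means $A\le CA'$ with $C$ depending only on the fixed data, and $A\approx A'$ means $A\lesssim A'\lesssim A$.

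## 2. FINITENESS OF THE INVERSE

THEOREM 2.1. – *Let $r\ge2$ and $r>(1-1/n)k$. If $f\in C^r$ is weakly regular of order $k$ at $x_0$, then $M(f,x_0)<\infty$.*

*Remark.* – In particular, a $C^\infty$ map which is regular of some order has finite multiplicity. □

We count preimages by an integration by parts, as is done for quasiregular maps [11]. The resulting integral is estimated by polynomial approximation, in the manner of Yomdin [13]. The first lemma removes the need for an assumption on the sign of the Jacobian. Its first step goes back to Church [3].

LEMMA 2.2. – *Let $f\in C^2$ be open on an open ball $\Omega$, let $\varphi\in C_c^\infty(\Omega)$, and let $w$ be a smooth vector field on $\mathbf R^n$. Then*
$$\int\operatorname{div}w(y)\sum_{f(x)=y}\varphi(x)\,dy\le\int|\nabla\varphi|\,|\operatorname{adj}f'|\,|w\circ f|\,dx.\tag{2}$$

*Proof.* – Let $\Sigma$ be the set where the adjugate matrix $\operatorname{adj}f'$ vanishes. At a point outside $\Sigma$ the rank of $f'$ is at least $n-1$. So in suitable $C^1$ coordinates $f(u,t)=(u,g(u,t))$ on a box. Each function $g(u,\cdot)$ is open, hence strictly monotone. By continuity its direction of monotonicity does not depend on $u$.

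Also $\det f'$ vanishes identically on no open set, since $f$ is open. Thus there is a locally constant $\sigma:\Omega\setminus\Sigma\to\{\pm1\}$ with $\sigma\det f'=|\det f'|$. Put $\sigma=0$ on $\Sigma$.

The field $V=(\operatorname{adj}f')(w\circ f)$ is $C^1$ and vanishes on $\Sigma$. By Piola's identity, $\operatorname{div}V=\det f'\cdot(\operatorname{div}w)\circ f$. On any segment either $\sigma$ is constant or $V$ has a zero. Hence $\sigma V$ is locally Lipschitz. Its derivative vanishes almost everywhere on $\Sigma$, and therefore
$$\operatorname{div}(\sigma V)=|\det f'|\,(\operatorname{div}w)\circ f\quad\text{a.e. in }\Omega.$$
Multiply by $\varphi$, integrate by parts and use the area formula. □

LEMMA 2.3. – *Let $f\in C^r$, $r\ge2$. For all cubes $Q$ of side $\ell\le 1$ in a fixed compact part of the domain, with $\varepsilon=\ell^r$,*
$$\int_{Q\cap\{|f|\le\varepsilon\}}|\operatorname{adj}f'|\lesssim\varepsilon^{n-1}\ell.$$

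*Proof.* – Rescale the source by $\ell$ and the target by $\varepsilon$. Then $Q$ is a unit cube, and Taylor's formula gives a polynomial map $P$ of degree at most $r$ with $|f-P|+|f'-P'|\le C$ on $Q$. So $|\operatorname{adj}f'|$ is bounded, up to a constant factor, by $1$ plus the sum of the absolute values of the minors of $P'$.

Consider a minor of order $j$ and freeze the $n-j$ variables which it does not involve. It is the Jacobian of a polynomial map of $\mathbf R^j$. By Bézout's inequality each point has at most $r^j$ nondegenerate preimages under this map. By the area formula and Fubini's theorem, the absolute value of the minor has bounded integral over $Q\cap\{|P|\le C+1\}$. □

*Proof of Theorem 2.1.* – Take $x_0=y_0=0$ and put $K=f^{-1}(0)$. Increasing $k$ preserves weak regularity, so we may assume $r<k<nr/(n-1)$. Set
$$a=n-(n-1)k/r>0,\qquad\delta_i=2^{-i/k},\qquad\ell_i=2^{-i/r}\le\delta_i.$$
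Let $\kappa_i(t)$ be the largest number of points of $K\cap B_t$ with mutual distances greater than $2L\delta_i$. Clearly $\kappa_i(t)\lesssim\delta_i^{-n}$.

Fix small radii $t<t'<s'<s$. Choose a smooth $\varphi\ge0$ equal to $1$ on $B_{t'}$ and supported in $B_{s'}$. For $i\ge i_0$, weak regularity has two consequences:

- every $y$ with $|y|\le2^{-i}$ has at least $\kappa_i(t)$ preimages in $B_{t'}$;
- the set $E_i=B_{s'}\cap\{|f|\le2^{-i}\}$ is covered by $\kappa_i(s)$ balls of radius $3L\delta_i$.

Cover these balls by cubes of side $\ell_i$. Lemma 2.3 gives
$$2^{i(n-1)}\int_{E_i}|\operatorname{adj}f'|\lesssim\kappa_i(s)(\delta_i/\ell_i)^n\ell_i=\kappa_i(s)\delta_i^a.\tag{3}$$

Let $\psi\ge0$ be smooth, radial, supported in $B_1$ and of integral $1$. Let $w_j$ be the smooth radial field with divergence $2^{jn}\psi(2^jy)$. Then
$$|w_j(y)|\lesssim\min(2^{j(n-1)},|y|^{1-n}).$$
Apply (2) to $w_j$ and split the right-hand side according to the dyadic size of $|f|$. By (3),
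$$\kappa_j(t)\le C_{t,s}\Big(1+\sum_{i=i_0}^j\delta_i^a\kappa_i(s)\Big)\qquad(j\ge i_0).$$
Consequently a bound $\kappa_i(s)\lesssim\delta_i^{-d}$ implies $\kappa_i(t)\lesssim\delta_i^{-\max(d-a/2,\,0)}$. Start from $d=n$ and shrink the radius finitely many times. We obtain $t>0$ for which $\kappa_i(t)$ is bounded. Thus $K\cap B_t$ is finite, and we may assume it is $\{0\}$.

Now take $\varphi\ge0$ equal to $1$ on $B_{t/2}$ and supported in $B_t$. For some $c>0$ we have $|f|\ge2c$ on the support of $\nabla\varphi$. If $|y|<c$, the right-hand side of (2) for the field $w_j(\cdot-y)$ is at most a constant $C$ independent of $j$ and $y$. Suppose $y$ has $p$ distinct preimages in the interior of $B_{t/2}$. By openness so does every point near $y$. Taking $j$ large yields $p\le C$. □

## 3. TAYLOR EXPANSION AND THE NUMBER OF VALUES

THEOREM 3.1. – *Let $k\ge2$ be an integer. If $f\in C^k$ is weakly regular of order $k$ at $x_0$, then $M(f,x_0)\le k^{n-1}$. In particular this holds under the assumptions of* [4, Theorem 8.1] *with $X=\mathbf R^n$ and $k\ge2$.*

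*Remark.* – Define $g_d(\rho e^{i\phi})=\rho^ke^{id\phi}$ on $\mathbf C$, where $d\ge1$ is an integer. This map is $C^r$ for all $r<k$, and $M(g_d,0)=d$. If $\vartheta$ is the angle between $w=g_d(z)$ and $w'$, then
$$\operatorname{dist}(z,g_d^{-1}(w'))\le|w-w'|^{1/k}+\min(|w|,|w'|)^{1/k}\vartheta\lesssim|w-w'|^{1/k}.$$
So $g_d$ is regular of order $k$, as is its product with the identity of $\mathbf R^{n-2}$. Hence no universal bound holds below $C^k$. The case $d=k$ shows that Theorem 3.1 is sharp for $n=2$. □

*Proof.* – Take $x_0=y_0=0$. By Theorem 2.1, $f$ is discrete and open near $0$, and (1) gives $|f(x)|\ge(|x|/L)^k$ for small $x$. So on a small sphere $S=\partial B_t$, the Taylor polynomial $P$ of degree $k$ satisfies $|f-P|<|f|$. The maps $f/|f|$ and $P/|P|$ therefore have the same degree $D$ on $S$.

By the Černavskii–Väisälä theorem ([12], [11, Chapter I]), the local indices of a continuous discrete open map on a domain of $\mathbf R^n$ are nonzero and all have the same sign. Hence $M(f,0)\le|D|$.

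Choose $\theta$ such that both $\theta$ and $-\theta$ are regular values of $P/|P|$ on $S$. Together they have at least $2|D|$ preimages. These are nondegenerate solutions of $|x|^2=t^2$ and of the $n-1$ equations expressing $P(x)\in\mathbf R\theta$. Bézout's inequality gives $2|D|\le2k^{n-1}$. □

## 4. REGULAR MAPS VANISHING ON A LINE

From now on $m=n-1$.

THEOREM 4.1. – (i) *Let $k\ge1$ and $0<r<(1-1/n)k$. There is a $C^r$ map $f:\mathbf R^n\to\mathbf R^n$ which is weakly regular of order $k$ at $0$ and vanishes on a line through $0$.*

(ii) *This map can be chosen regular of order $k$ at $0$ if*
$$k>n-1,\qquad r<r_*:=\frac{(n-1)k(k-1)}{nk-n+1}.$$

COROLLARY 4.2. – *Let $k\ge n$ and $1\le r<(1-1/n)k$ be integers. Some $C^r$ map of $\mathbf R^n$ is regular of order $k$ at $0$ and vanishes on a line through $0$.*

*Proof.* – Integrality gives $r\le(1-1/n)k-1/n$. Since $k>n-1$,
$$\Big(1-\frac1n\Big)k-r_*=\frac{(n-1)k}{n(nk-n+1)}<\frac1n.\qquad\square$$

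*Remark.* – We do not decide the case $r=(1-1/n)k$, nor the case $(1-1/n)k<r<2$. For regular maps there are two further gaps. For real exponents with $k>n-1$, the interval between $r_*$ and $(1-1/n)k$ remains; its length is less than $1/n$. For $k\le n-1$ we only have products of lower dimensional examples with an identity. For integers $2\le k<n$ these cover $r\le k-2$, but not $r=k-1$. □

In the plane the model is $f(x,z)=e^x|z|^k\exp(i|z|^{-\beta})$. Successive turns of the spiral give preimages with closely spaced abscissas. In higher dimensions the exponential is replaced by a periodic map onto the sphere $S^m$, so the turns are indexed by $\mathbf Z^m$. The main difficulty is to give them heights which are almost evenly spaced and can be adjusted by short moves. This must hold on all cosets of $\mathbf Z^m$ at once.

PROPOSITION 4.3. – *There are $C^\infty$ maps $\Phi:\mathbf R^m\to S^m$ and $\chi:\mathbf R^m\to\mathbf R^m$ with the following properties. Both $\Phi$ and $\chi-\mathrm{id}$ are $\mathbf Z^m$-periodic. For every $\zeta\in\mathbf R^m$ and $\theta\in S^m$, some $\zeta'\in\Phi^{-1}(\theta)$ satisfies*
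$$|\zeta'-\zeta|\lesssim|\theta-\Phi(\zeta)|^{1/m},\qquad|\chi(\zeta')-\chi(\zeta)|\lesssim|\theta-\Phi(\zeta)|.$$

PROPOSITION 4.4. – *Let $0<\nu<m<\mu$. There is a $C^\infty$ function $b:\mathbf R^m\to\mathbf R$ with the following properties. The difference $b(\xi)-\log(1+|\xi|)$ is bounded, as is each derivative of $b$ of positive order. For every $S$ there is $C$ such that, whenever $R=|\xi|\ge C$ and $|s|\le S$, some $v\in\mathbf Z^m$ satisfies*
$$|b(\xi+v)-b(\xi)-s|\le CR^{-\nu},\qquad|v|\le CR(|s|+R^{-\nu})^{1/\mu}.\tag{4}$$

*Proof of Theorem 4.1.* – The restrictions on $r$ allow us to choose $\beta>0$ and $0<\nu<m$ with $r(1+\beta)<k$ and
$$\beta\nu\ge1\ \text{ in case (i)},\qquad\beta\nu\ge\frac k{k-1}\ \text{ in case (ii)}.$$
Take $\mu=m+1$ in case (i) and $\mu=k$ in case (ii). For $x\in\mathbf R$ and $z\in\mathbf R^m\setminus\{0\}$ set $\zeta(z)=z/|z|^{1+\beta}$ and
$$f(x,z)=\exp\Big(x-\frac k\beta\,b(\chi(\zeta(z)))\Big)\Phi(\zeta(z)),\qquad f(x,0)=0.$$

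*Smoothness.* For bounded $x$ and $0<|z|\le1$,
$$|f|\approx|z|^k,\qquad|D^jf|\lesssim|z|^{k-j(1+\beta)}.\tag{5}$$
Hence $f\in C^q$ with $q=\lfloor r\rfloor$, and its derivatives up to order $q$ vanish on the axis. Consider two points at distance $h$, and let $\delta$ be the larger of their distances to the axis. Use (5) with $j=q+1$ if $h\le\delta^{1+\beta}/2$, and with $j=q$ otherwise. In both cases the increment of $D^qf$ is $O(h^{r-q})$. Thus $f\in C^r$.

*Moving within a fibre.* Let $\delta>0$ be small and $R=\delta^{-\beta}$. The inverse $z(\cdot)$ of $\zeta(\cdot)$ has Lipschitz constant $O(\delta/R)$ on $\{|\zeta|\gtrsim R\}$.

Suppose that $f(x',z(\zeta'))=y'$, where $|\zeta'|\approx R$ and $|x-x'|\lesssim1$. Apply (4) with $\xi=\chi(\zeta')$ and $s=\beta(x-x')/k$. The growth of $b$ gives $|\zeta'+v|\approx R$. By periodicity there is a point $(x'',z'')\in f^{-1}(y')$, with $z''=z(\zeta'+v)$, such that
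$$|x''-x|\lesssim\delta^{\beta\nu},\qquad|z''-z(\zeta')|\lesssim\delta\,(|x-x'|+\delta^{\beta\nu})^{1/\mu}.\tag{6}$$

*Points of the axis.* Let $|x|\le1$, let $y'\ne0$ be small and put $\delta=|y'|^{1/k}$. There is $\zeta'$ with $\Phi(\zeta')=y'/|y'|$ and $|\zeta'|\approx R$. The solution $x'$ of $f(x',z(\zeta'))=y'$ is bounded. Since $\beta\nu\ge1$, (6) gives
$$\operatorname{dist}((x,0),f^{-1}(y'))\lesssim|y'|^{1/k}.\tag{7}$$

*Points off the axis.* Let $p=(x,z)$ with $|x|\le1$ and $\delta=|z|>0$ small. Put $y=f(p)$ and suppose $u=|y'-y|/|y|\le1/2$. Apply Proposition 4.3 to $\zeta(z)$ and $\theta=y'/|y'|$. As $b$ is Lipschitz, the solution of $f(x',z(\zeta'))=y'$ satisfies $|x'-x|\lesssim u$. Therefore
$$\operatorname{dist}(p,f^{-1}(y'))\lesssim u+\delta^{1+\beta}u^{1/m}.\tag{8}$$
Using (6) as well, we obtain
$$\operatorname{dist}(p,f^{-1}(y'))\lesssim\delta^{\beta\nu}+\delta(u+\delta^{\beta\nu})^{1/\mu}+\delta^{1+\beta}u^{1/m}.\tag{9}$$

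By (7) and (8), $f$ is open near $0$. Together with (5) and (7), this proves (i).

In case (ii) put $\eta=\delta^{k/(k-1)}$. Since $k>m$, the last term in (8) and (9) is at most $\delta u^{1/k}$. If $u\le\eta$, then $u\le\delta u^{1/k}$ and we use (8). If $u\ge\eta$, then $\delta^{\beta\nu}\le\eta\le\min(u,\delta u^{1/k})$ and we use (9). In both cases
$$\operatorname{dist}(p,f^{-1}(y'))\lesssim\delta u^{1/k}\approx|y'-y|^{1/k}.$$
Finally, if $u>1/2$, then $|y|$ and $|y'|$ are at most $3|y'-y|$. Passing through $(x,0)$ and using (5) and (7) gives (1) again. □

## 5. A PERIODIC OPEN MAP ONTO THE SPHERE

We use an analytic variant of the angular part of Zorich's map (see [11]).

*Proof of Proposition 4.3.* – If $m=1$, take $\Phi(\zeta)=e^{2\pi i\zeta}$ and $\chi=\mathrm{id}$. For $m\ge2$ put
$$\Psi(\zeta)=\Big(\cos2\pi\zeta_1,\dots,\cos2\pi\zeta_m,\ \prod_{i=1}^m\sin2\pi\zeta_i\Big),\qquad\Phi=\Psi/|\Psi|.$$
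Note that $0<|\Psi|\le\sqrt n$. Call the closed cubes of the grid $\frac12\mathbf Z^m$ *chambers*.

For $\theta\in S^m$, the intermediate value theorem gives $t>0$ with
$$t\max_{i\le m}|\theta_i|\le1,\qquad\prod_{i\le m}(1-t^2\theta_i^2)=t^2\theta_n^2.$$
So $\Phi$ maps each chamber onto one of the hemispheres $\{\pm\theta_n\ge0\}$. The boundary of the chamber corresponds to the equator. Chambers with a common facet go to opposite hemispheres.

Let $\zeta,\tilde\zeta$ lie in one chamber and have images $\theta,\tilde\theta$. Assume $t=|\Psi(\zeta)|\le\tilde t=|\Psi(\tilde\zeta)|$. Put $d=|\theta-\tilde\theta|$ and $\kappa=(t/\tilde t)^2$. The numbers $a_i=1-t^2\theta_i^2$, $i\le m$, belong to $[0,1]$, and their geometric mean is $G=|t\theta_n|^{2/m}$. Define $\tilde a_i$ and $\tilde G$ likewise. Then
$$a_i\ge\kappa\tilde a_i+(1-\kappa)-Cd,\qquad G\le\kappa^{1/m}\tilde G+Cd^{2/m}.$$
If $1-\kappa\ge Cd$, superadditivity of the geometric mean gives $G\ge\kappa\tilde G+(1-\kappa)-Cd$. Since $\tilde G\le1$ and $\kappa^{1/m}-\kappa\le(1-1/m)(1-\kappa)$, it follows that $1-\kappa\lesssim d^{2/m}$. This bound also holds if $1-\kappa<Cd$. Hence $|\cos2\pi\zeta_i-\cos2\pi\tilde\zeta_i|\lesssim d^{2/m}$, and so
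$$|\zeta-\tilde\zeta|\lesssim d^{1/m}.\tag{10}$$

Take a smooth function $h$ equal to $0$ on $[1/(2\sqrt n),\infty)$ and to $1$ on $(-\infty,-1/(2\sqrt n)]$. For $j\in\mathbf Z$ define
$$\chi_i(\zeta)=\begin{cases}j+h(\Phi_i(\zeta)),&j\le\zeta_i\le j+\frac12,\\ j+1,&j+\frac12\le\zeta_i\le j+1.\end{cases}$$
This function is constant near each hyperplane $\zeta_i\in\frac12\mathbf Z$, hence smooth. On each chamber $\chi$ is a Lipschitz function of $\Phi$.

With (10), this proves the proposition when $\theta$ lies in the image of a chamber containing $\zeta$. Otherwise, first move to a point where a shortest arc from $\Phi(\zeta)$ to $\theta$ meets the equator, and then continue in an adjacent chamber. □

## 6. CONSTRUCTION OF THE HEIGHT FUNCTION

If $m=1$, Proposition 4.4 holds with $b(\xi)=\frac12\log(1+\xi^2)$ and with $v$ an integer nearest to $(e^s-1)\xi$. We assume $m\ge2$.

### 6.1. A Peano curve with few return times

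The curve below comes from a semiconjugacy between multiplication on the circle and a folding of the cube. Invariant Peano curves of this general kind appear in [10]. The property which matters here is (iii), whose base $6$ does not depend on $\lambda$.

LEMMA 6.1. – *Let $\lambda\ge4$ be an even integer. There are an integer $N=\lambda^\alpha\in[\lambda^m,2\lambda^m]$, a number $t_0\geq 1$ and a curve $\Gamma:[t_0,\infty)\to\mathbf R^m$ such that, with $I_i=[N^it_0,N^{i+1}t_0]$:*

(i) *$\Gamma(I_i)=[0,\lambda^{i+1}]^m\setminus[0,\lambda^i)^m$;*

(ii) *$|\Gamma(t)-\Gamma(t')|\lesssim|t-t'|^{1/\alpha}$;*

(iii) *for every $A$ there is $C$ such that, for all integers $0\le q\le i$, the difference $t-t'$ takes at most $C6^i$ values as $t,t'$ range over the multiples of $N^q$ in $I_i\cup I_{i+1}\cup I_{i+2}$ with $|\Gamma(t)-\Gamma(t')|\le A\lambda^q$.*

*Proof.* – We use the maximum norm and write $\mathbf 1=(1,\dots,1)$. Let $\tau$ replace each coordinate by its distance to $2\mathbf Z$. It maps every unit lattice cube isometrically onto $[0,1]^m$, and $\tau(\lambda\tau(x))=\tau(\lambda x)$. Call a lattice point *even* or *odd* if its image under $\tau$ is $0$ or $\mathbf 1$, respectively. Every facet of a unit lattice cube has an even or an odd vertex.

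*A closed curve.* As $\lambda$ is even, the unit cubes of $[0,\lambda]^m$ can be arranged in a cycle $Q_1,\dots,Q_{\lambda^m}$ in which consecutive cubes share a facet. Take $Q_1=[0,1]^m$ and extend the indexing periodically. Let $v_i$ be the even or odd vertex of $Q_i\cap Q_{i+1}$. In particular $v_0=v_1=\mathbf 1$.

For $t_*\in(0,1)$ put $s_0=t_*-1$. Define $s_i$ by $1\le s_i-s_{i-1}<2$, with $s_i\in\mathbf Z$ if $v_i$ is even and $s_i\in t_*+\mathbf Z$ if $v_i$ is odd. Then $s_{i+\lambda^m}=s_i+N$ for an integer $N\in[\lambda^m,2\lambda^m]$.

The interval $[s_{i-1},s_i]$, $1\le i\le\lambda^m$, of the cube containing $\lambda\mathbf 1$ contains an integer $N_1\in(0,N)$. Neither $N$ nor $N_1$ depends on $t_*$. We choose $t_*=N_1/N$.

Consider the continuous $1$-periodic curves $g$ in $[0,1]^m$ with $g(0)=0$ and $g(t_*)=\mathbf 1$. The formula
$$(Tg)(t)=\lambda^{-1}(\tau|_{Q_i})^{-1}(g(Nt)),\qquad Nt\in[s_{i-1},s_i],$$
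defines a contraction of this complete space into itself. Its fixed point $\gamma$ satisfies
$$\gamma(Nt)=\tau(\lambda\gamma(t)).\tag{11}$$
Each interval $[s_{i-1},s_i]$ contains a full period. By induction, $\gamma$ meets every grid cube of side $\lambda^{-l}$ in $[0,1]^m$. So it is onto.

The sets $W_l=N^{-l}(\mathbf Z\cup(t_*+\mathbf Z))$ increase with $l$, because $Nt_*\in\mathbf Z$. By induction, $\gamma$ has oscillation at most $\lambda^{-l}$ between consecutive points of $W_l$. Hence $\gamma$ is Hölder with exponent $1/\alpha$.

*Return times.* Suppose $|\gamma(u)-\gamma(u')|\le\lambda^{-l}$ with $l\ge2$. For $0\le h\le l-2$ put $P_h=\lambda\gamma(N^hu)$ and $P'_h=\lambda\gamma(N^hu')$. By (11),
$$P_{h+1}=\lambda\tau(P_h),\qquad|P_h-P_h'|\le\lambda^{h+1-l}\le\tfrac14.$$

Call $h$ *ordinary* if $N^{h+1}u$ and $N^{h+1}u'$ lie, modulo $N$, in the same interval $[s_{i-1},s_i]$. Then $N^h(u-u')$ is within $2/N$ of an integer. So the $(h+1)$-st digit in base $N$ of the fractional part of $u-u'$ is one of $0,1,2,N-2,N-1$.

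If $h$ is not ordinary, $P_h$ and $P'_h$ lie in different unit cubes. So some coordinate of $P_h$ is within $\lambda^{h+1-l}$ of $\{1,\dots,\lambda-1\}$. The scalar map $\lambda\tau$ is $\lambda$-Lipschitz and sends integers to $\{0,\lambda\}$. Thus for $h<h'\le l-2$, that coordinate of $P_{h'}$ is within $1/4$ of $\{0,\lambda\}$, and it cannot play this role again.

Therefore at most $m$ indices are not ordinary. The first $l$ digits of the fractional part of $u-u'$ have at most
$$l^mN^{m+1}5^l\lesssim6^l\tag{12}$$
possibilities.

*The unbounded curve.* Choose a finite walk through facet-adjacent unit cubes of $[0,\lambda]^m$ which avoids $Q_1$ and visits all the other cubes. Let it start at a cube containing $\mathbf 1$ and end at the cube containing $\lambda\mathbf 1$.

Lift $\gamma$ through $\tau$ along this walk, starting from $\mathbf 1$ at a time $t_0\in t_*+\mathbf N$. As above, spend between one and two periods in each cube and change cubes at even or odd vertices. In the last cube, stay instead until the integer time $Nt_0$. If $t_0$ is large, this leaves at least one period there. The lift $\Gamma$ then ends at $\lambda\mathbf 1$.

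Extend it by $\Gamma(Nt)=\lambda\Gamma(t)$. Properties (i) and (ii) follow by scaling, and (11) gives $\tau\circ\Gamma=\gamma$ on $[t_0,\infty)$.

For (iii), fix an integer $c\ge0$ with $\lambda^c\ge A$ and put $l=i-q-c$. If $l<2$, the number of admissible times is bounded. Otherwise $u=N^{-i}t$ and $u'=N^{-i}t'$ satisfy $|\gamma(u)-\gamma(u')|\le\lambda^{-l}$. Their difference is bounded and is a multiple of $N^{-l-c}$. So (12) proves (iii). □

### 6.2. Proof of Proposition 4.4

Choose $0<\varepsilon<1/3$ with $m(1-3\varepsilon)\ge\nu$. Then take $\lambda$ in Lemma 6.1 so large that $\alpha\le\mu$ and $\lambda^\varepsilon>6^{2^m}$. Put
$$p_i=\lfloor\varepsilon i\rfloor,\qquad\Lambda_i=\mathbf Z^m\cap\big([0,\lambda^{i+1})^m\setminus[0,\lambda^i)^m\big).$$
All indices $i$ below are large. On the finitely many remaining points of $\mathbf Z_{\ge0}^m$ we put $H=1$, and for the remaining indices we put $g_i=0$.

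*Step 1: times attached to lattice points.* Partition $\Lambda_i$ into half-open grid cubes of side $\lambda^{3p_i}$, called *tiles*. Partition these into grid cubes of side $\lambda^{2p_i}$, called *blocks*.

For a tile $T$, let $E(T)$ be the set of multiples $t\in I_i$ of $N^{3p_i}$ with $\operatorname{dist}(\Gamma(t),T)\le A\lambda^{3p_i}$. Fix $A$ large. By Lemma 6.1 (i) and (ii), each $E(T)$ is nonempty and every such multiple belongs to some $E(T)$. By (iii), $\operatorname{card}E(T)\lesssim6^i$, which is less than the number $\lambda^{mp_i}$ of blocks in $T$.

Choose $H$ constant on blocks, with $H(T)=E(T)$. Then
$$H(j)\in I_i,\qquad|\Gamma(H(j))-j|\lesssim\lambda^{3p_i}\qquad(j\in\Lambda_i),\tag{13}$$
and
$$\text{for every }t\in I_i,\ \ |H-t|\le N^{3p_i}\text{ on some block of }\Lambda_i.\tag{14}$$

*Step 2: copying the jumps.* Interpolating $H$ across the boundaries of blocks will create new values. We arrange for each of them to occur inside a block as well.

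A *cell* is a set $j+\{0,1\}^m$. Its *pattern* is the family $(H(j+e)-t)_{e\in\{0,1\}^m}$, where $t$ is the minimum of $H$ on the cell. Let $\mathcal P_i$ be the set of patterns of cells whose minimum is attained in $\Lambda_i$. Their entries lie in $[0,t_0N^{i+2}]$. By (13) and Lemma 6.1 (iii), applied with $i-1$ and $q=3p_{i-1}$,
$$\operatorname{card}\mathcal P_i\lesssim6^{2^mi}=o(\lambda^{mp_i}).$$

We can therefore choose $g_i:\mathbf Z^m\to[0,t_0N^{i+2}]$, of period $\lambda^{p_i}$ in each coordinate, such that:

(a) $g_i(j)=0$ if some coordinate of $j$ is $0$ or $-1$ modulo $\lambda^{p_i}$;

(b) $g_i(j)=0$ unless $j_1\equiv2i$ or $2i+1$ modulo $8$;

(c) each member of $\mathcal P_i$ is the family of values of $g_i$ on some cell $j+\{0,1\}^m\subset[0,\lambda^{p_i})^m$ with $j_1\equiv2i$ modulo $8$.

Indeed, (a) and (b) leave at least $c\lambda^{mp_i}$ disjoint cells available for (c), with $c>0$ fixed.

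Let $\phi$ equal $1$ on $[t_0,Nt_0]$, vanish outside $(t_0/N,N^3t_0)$, and be affine on the two remaining intervals. Put
$$\tilde H(j)=H(j)+\sum_ig_i(j)\,\phi(N^{-i}H(j)).$$
If $j\in\Lambda_i$, only the four indices $i-2,\dots,i+1$ contribute. In particular $\tilde H(j)\approx(1+|j|)^\alpha$.

*Step 3: interpolation.* Take a smooth $\psi\ge0$ supported in $(-1,1)$ and equal to $1$ near $0$, whose integer translates sum to $1$. On $[0,\infty)^m$ define
$$F(\xi)=\sum_j\tilde H(j)\prod_{c=1}^m\psi(\xi_c-j_c),\qquad b=\alpha^{-1}\log F.$$
For $\xi=j+y$ with $y\in[0,1)^m$ we have
$$F(\xi)=\sum_{e\in\{0,1\}^m}\omega_e(y)\tilde H(j+e),$$
where the weights $\omega_e(y)$ are nonnegative, sum to $1$ and depend only on $y$.

Near $\xi_c=0$ the function $F$ is independent of $\xi_c$. So its extension by evenness in each coordinate is smooth. We have $F\approx(1+|\xi|)^\alpha$, and every derivative of $F$ is $O(F)$. This gives the growth and derivative bounds for $b$.

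By symmetry it remains to prove (4) for $\xi=j+y$ with $j\in\Lambda_i$. Here $R\approx\lambda^i$, and
$$N^{3p_i}\lesssim N^iR^{-\nu},\qquad\lambda^{3p_i}\lesssim R^{1-\nu/\alpha}.\tag{15}$$

*Step 4: reduction to a cell inside a block.* Suppose the cell $j+\{0,1\}^m$ meets two blocks. Then for some $c$, the number $j_c+1$ is a multiple of the side of one of them. It is therefore a multiple of the period of each $g_h$ which contributes on this cell. By (a), $\tilde H=H$ on the cell.

Let the minimum $t$ of $H$ on the cell be attained in a block $D\subset\Lambda_h$. By (c) and periodicity, $D$ contains a cell $j'+\{0,1\}^m$, with $j_1'\equiv 2h$ modulo $8$, on which $g_h$ reproduces the pattern of our cell. There $\phi(N^{-h}t)=1$, and the three other contributing functions vanish by (b). Hence $F(j'+y)=F(j+y)$.

Since $|j'-j|\lesssim\lambda^{2p_i}$, this move is admissible in (4) by (15). So we may assume that the cell lies in one block. Let $t\approx N^i$ be the value of $H$ on that block.

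*Step 5: following the curve.* Define
$$G_h=\sum_e\omega_e(y)g_h(j+e),\qquad\Theta(u)=u+\sum_hG_h\,\phi(N^{-h}u)\quad(u>0).$$
Then $F(\xi)=\Theta(t)$ and $\Theta(u)\approx u$. At any point at most two terms of the sum decrease, each with slope at least $-N/(N^2-1)$. As $N\ge16$, we get $1/2\le\Theta'\le C$ almost everywhere.

So there is $t'\approx t$ with
$$\Theta(t')=e^{\alpha s}\Theta(t),\qquad|t'-t|\lesssim|s|\,t.$$
By (14), some block carries a value $t''$ of $H$ with $|t''-t'|\lesssim N^{3p_i}$. It lies in a set $\Lambda_{i'}$ with $|i'-i|\lesssim1$.

The functions $g_h$ contributing on this block have a common period $O(\lambda^{p_i})$, while its side is $\approx\lambda^{2p_i}$. It therefore contains a cell $j''+\{0,1\}^m$ with $j''\equiv j$ modulo that period. For $v=j''-j$ we obtain $F(\xi+v)=\Theta(t'')$. By (15),
$$|b(\xi+v)-b(\xi)-s|\lesssim N^{3p_i}/t\lesssim R^{-\nu}.$$
Finally, (13), (15) and Lemma 6.1 (ii) give
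$$|v|\lesssim|t''-t|^{1/\alpha}+\lambda^{3p_i}\lesssim R(|s|+R^{-\nu})^{1/\alpha}.$$
Since $\alpha\le\mu$ and $|s|\le S$, this proves (4). □
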